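# An exponential duality gap for a class of traffic coordination problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian relaxation has been proposed by Daugherty, Reveliotis and Mohler as a source of lower bounds on the makespan of agents that travel over a guidepath network. In their model, an agent may not leave its destination once it has reached it. We show that this rule can make the bound exponentially weak: there are feasible instances with $n$ zones whose optimal makespan is $2^{\Omega(n)}$, while the optimal dual value is $O(n)$. We also show that (i) deciding feasibility, with no prescribed horizon, is PSPACE-complete, and (ii) unless NP = PSPACE, every lower bound with short, efficiently checkable certificates is too small by a factor $2^{\Omega(n)}$ on some feasible instances. Our instances have distinct destinations, vertex degrees at most four, and two-way traffic with reversal in every zone. They use the model's provision for forbidding certain turns, and they need not be planar.

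## 1 Introduction

Consider a set of agents that occupy the edges, or "zones", of a guidepath network, and that must be brought to given destinations as early as possible without ever sharing a zone. Problems of this type arise for automated guided vehicles and for the ions of a trapped-ion quantum computer. Daugherty, Reveliotis and Mohler [3] formulate the problem as a mixed integer program (MIP), relax the constraints that couple the agents, and develop an ascent algorithm for the Lagrangian dual. On their example, the dual gives a lower bound of 12 against an optimal makespan of 16. This paper asks how large that discrepancy can become, and whether a better relaxation could remove it.

The answer depends on a rule of [3] that looks like a modeling convenience: an agent that reaches its destination stays there. Without this rule, moving agents one at a time over an undirected graph is the classical pebble motion problem. Its feasibility is decidable in polynomial time, and $O(n^3)$ moves suffice for every feasible instance [7]. With the rule, each agent has one zone that it must avoid until its last move. We show that this single forbidden zone per agent is enough to encode polynomial-space computation.

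More specifically, we prove the following for networks of degree at most four with distinct destinations, two-way traffic, reversal in every zone, and some forbidden turns.

1. The optimal makespan can be $2^{\Omega(n)}$ while the dual optimum is $O(n)$ for every admissible horizon (Theorem 5.1). This concerns the exact dual optimum, so it applies to every algorithm for the dual.
2. Feasibility with no prescribed horizon is PSPACE-complete. Unless NP = PSPACE, a loss of $2^{\Omega(n)}$ is unavoidable for every lower bound that can be certified in polynomial time (Theorem 4.7).

The optimal makespan of a feasible instance of this kind is at most $2^{O(n\log n)}$, so both exponents are optimal up to a logarithmic factor.

Section 2 fixes the model. Section 3 presents the construction, and Section 4 analyzes it. Section 5 specializes it to an explicit family with an exponential gap. Section 6 relates the results to earlier work, and Section 7 concludes.

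## 2 The scheduling problem and its Lagrangian bound

### 2.1 The traffic rules and the considered instances

The guidepath network is a connected undirected graph with $n$ edges, the zones. Each zone has two orientations, $e$ and $\bar e$. The instance specifies which transitions between consecutive directed edges are permitted; this is the matrix $\mathbb T$ of [3]. Each agent $a$ has a starting edge and a destination edge $d_a$. Time is discrete, and a schedule obeys four rules.

- **(R1)** In each step, an agent waits or makes a permitted transition.
- **(R2)** A zone holds at most one agent.
- **(R3)** An agent may enter a new zone only if it was empty in the preceding period, unless the agent thereby reaches $d_a$.
- **(R4)** An agent that reaches $d_a$ remains there.

We say that $a$ *arrives* when it reaches $d_a$. A schedule is feasible if all agents arrive, and its makespan is the last arrival time. The optimal makespan is $w^*$.

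Call an instance *symmetric* if (i) the destinations lie in distinct zones, (ii) every reversal $e\to\bar e$ is permitted, and (iii) $e\to e'$ is permitted exactly when $\bar e'\to\bar e$ is. The zones of such an instance are the vertices of an undirected graph $H$, in which two zones are adjacent if an agent can pass between them. We call the vertices of $H$ *cells*. Moving one agent into an adjacent empty cell takes at most two steps, since it may have to reverse first.

### 2.2 The Lagrangian bound

Fix a horizon $T\ge w^*$, and let $x_{a,e,t}\in\{0,1\}$ indicate that $a$ is on $e$ at time $t$. The MIP of [3] minimizes $w$. It requires each agent to follow a route that obeys (R1) and (R4) and ends at $d_a$. It couples the agents through the constraints

$$\sum_a (x_{a,e,t}+x_{a,\bar e,t})\le 1, \tag{1}$$

$$x_{a,e,t}+x_{a,e',t+1}+\sum_{a'\ne a}(x_{a',e',t}+x_{a',\bar e',t})\le 2, \tag{2}$$

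$$w\ge\sum_{t=0}^T(1-x_{a,d_a,t}). \tag{3}$$

Eq. (2) is imposed for the permitted transitions $e\to e'$ with $e\neq e'$ and $e,e'\ne d_a$. The dual function is obtained by moving Eqs (1)–(3) into the objective with nonnegative multipliers and minimizing over $w$ and the individual routes. We denote its maximum by $\theta^*(T)$.

## 3 Encoding a system of guarded bits in a guidepath network

### 3.1 Guarded systems

A *guarded system* consists of bits $b_1,\dots,b_m$, their initial values, and an acyclic circuit over the literals $[b_j=0]$ and $[b_j=1]$. The circuit has AND gates with any number of inputs (an empty AND is true) and OR gates with two inputs. Gates $g_0,g_1,\dots,g_m$ are its outputs, and every other gate feeds some gate. For $j\ge1$, the subcircuit of $g_j$ contains no literal of $b_j$.

Bit $b_j$ may be flipped whenever its *guard* $g_j$ is true. Let $\ell\le\infty$ be the least number of flips that makes the *target* $g_0$ true. The size $\sigma$ of the system is its total number of bits, gates and arcs.

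We now build, in polynomial time, a symmetric instance with $n=\Theta(\sigma)$ zones that imitates a given guarded system.

### 3.2 Junctions, wires and bays

The *core* of $H$ consists of cells called *junctions*, joined by paths of cells called *wires*. Initially, every core cell is occupied except one junction, the *root*. The empty cell is the *hole*. Each core cell also has a private pendant neighbor, its *bay*, which holds an agent called its *hostage*.

Agents whose destinations are specified below are *bound*. All others, including the hostages, are *free*, and have destinations in a garage outside the core. We say that an agent is *barred* from its destination cell. A *hole move* takes one agent into the hole, provided it is not barred from that cell. Every hole move can be undone by a hole move.

A wire of capacity $\kappa\in\{1,2\}$ between junctions $u$ and $v$ is a path $c_1,\dots,c_L$ with $L=\kappa+6$. The cell $c_1$ is adjacent to $u$ and is a *door* of $u$. Likewise, $c_L$ is a door of $v$. In order from $u$, the wire holds

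- a *stack* of $k$ agents, where $0\le k\le\kappa$;
- six agents $f_1,\dots,f_6$;
- a stack of $\kappa-k$ agents.

The top of each stack is at its door. The destination of $f_3$ is $c_2$, and that of $f_4$ is $c_{L-1}$. The agent on a junction is its *register*. No junction will be a destination, and no agent will start in a stack from whose cells it is barred.

As the hole advances from $u$, each agent that it passes shifts one cell toward $u$. If $k=0$, the advance is halted by $f_3$. This gives the following rule.

**Traversal rule.** Call the wire *available from $u$* if its stack at $u$ is nonempty. Hole moves can take the hole from $u$ to $v$ exactly when the wire is available from $u$ and the register of $v$ is not barred from $c_L$. The top agent of the stack at $u$ then becomes the register of $u$, and the register of $v$ is pushed onto the stack at $v$.

An incomplete traversal, or a visit of the hole to a bay, can only be retraced. In particular, the register and stack agents of a junction never pass to another junction.

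### 3.3 Rings and their interconnection

The wires are arranged in cycles called *rings*, each with an *opening direction*. Leading the hole around a ring in this direction will *open* it, and leading it around the other way will *close* it. All rings start closed. We use

- a *latch* $M_j$ for each bit;
- a *reader* $N_{j,v}$ for each literal $[b_j=v]$;
- a ring for each gate;
- an *exit ring* $F$;
- a pair of *arbiters* $A,A'$ for each literal and for each OR gate.

The ring of an OR gate consists of a trunk and two parallel *branches*. It is opened through one branch, and only that branch is then called open.

A *link* $X\to Y$ will allow the ring or branch $X$ to be open only while the ring $Y$ is open. We install these links:

1. from each AND gate to each of its inputs, and from each branch of an OR gate to the corresponding input;
2. $M_j\to g_j$ and $F\to g_0$;
3. $M_j\to A$ and $N_{j,v}\to A'$, for the arbiters of the literal $[b_j=v]$;
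4. from the two branches of an OR gate to its two arbiters, one each.

Links of the last two kinds are *locks*. Each link $X\to Y$ consists of two further rings, the *buffers* $B_1,B_2$, and three elements called *forks*, joining $(X,B_1)$, $(B_1,B_2)$ and $(B_2,Y)$. These are its bottom, middle and top forks. In each pair, the first member is the *lower* party of the fork and the second is the *upper* party.

In addition, the two arbiters of a pair meet at a *crossing*, and $M_j$ meets each of its two readers at a *contact*. Every ring except a latch has one *valve*. The branches of an OR ring start at a *split* and end at a *merge*. Table 1 specifies these elements.

| Element | Junction | Incoming wires | Outgoing wires | Bound agents: start ⟶ destination |
|---|---|---|---|---|
| valve | | ring, tail | ring | register ⟶ door of the incoming ring wire |
| fork $(X,Y)$ | $P$ | $Y$ | $X$, shared | none |
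| | $Q$ | $X$, shared | $Y$ | register ⟶ door of $Y$ |
| crossing | | $A$, $A'$ | $A$, $A'$ | outgoing stack of $A$ ⟶ incoming door of $A'$; outgoing stack of $A'$ ⟶ incoming door of $A$ |
| contact $(M,N)$ | $K$ | $N$ | $M$ | *key* ⟶ door of the shared wire; *plug* ⟶ door of $N$ |
| | $U$ | $M$ | $N$ | stack of $N$ ⟶ door of $M$ |
| split | | trunk | both branches | none |
| merge | | both branches | trunk | register ⟶ door of the trunk |

*Table 1: The elements, with all rings closed. Unless stated otherwise, a wire has capacity 1 and is initially available in the listed direction.*

The shared wire of a fork joins $P$ and $Q$. In its opening direction, $Y$ runs from $P$ to $Q$, while $X$ runs from $Q$ to $P$.

The shared wire of a contact joins $K$ and $U$. It has capacity 2, initially with one agent in each stack. In its opening direction, $M$ runs from $U$ to $K$, while $N$ runs from $K$ to $U$. When both rings are closed, the contact is *active* if the key is the register of $K$ and the plug is in the stack of $M$ at $K$. It is *inactive* if these two agents are interchanged. Initially, the contact of $N_{j,v}$ is active exactly when $b_j=v$.

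Consecutive elements of a ring are joined by *private* wires. Their cyclic order, in the opening direction, is as follows.

- **On a latch:** one contact, the bottom fork of the latch's lock for that literal, the other contact, the bottom fork of the other lock, and the bottom fork of the link to the guard.
- **On any other ring:** the forks where it is the lower party, its valve, its contact or crossing if it has one, and the forks where it is the upper party. On an OR ring, the first group of forks lies on the branches, between the split and the merge.

Finally, a *hub* gives access to the valves. It is a directed path of junctions and wires starting at the root, with one junction for each valve and a *tail* wire from that junction to the valve.

### 3.4 The exit, the garage and the guidepath layout

The wire that leaves the valve of $F$ is the *exit wire*. It has capacity 2, with both stack agents at the valve. It also carries two extra agents, the *sentry* and a free agent called the *runner*. Thus $L=10$, and its initial contents are

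$$\text{stack},\ \text{stack},\ f_1,\ f_2,\ f_3,\ \text{sentry},\ \text{runner},\ f_4,\ f_5,\ f_6 .$$

A cell called the *lodge* is adjacent to its cells $c_5$ and $c_6$, and to a further cell, the *ramp*. The lodge holds the *porter*, whose destination is the ramp. The destination of the sentry is the lodge.

Beyond the ramp lies the *garage*: a path with one cell for each free agent, and a pendant *stall* at each of these cells. The stalls are the destinations of the free agents. The ramp and the garage start empty.

To obtain a guidepath network, represent every cell by an edge and every wire by a path of edges. Attach at most two wires at each end of a junction edge. Attach each bay as a pendant edge at an endpoint of its cell. For a wire cell $c_i$, use the vertex between $c_i$ and $c_{i+1}$, or the preceding vertex if $i=L$. Attach the lodge at the vertex between $c_5$ and $c_6$ of the exit wire, and continue with the ramp and the garage. Permit all reversals, and exactly those passages between zones that correspond to edges of $H$.

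The resulting instance is symmetric and has maximum degree four. Orient each destination in the direction in which its agent approaches it: from the junction for a door, from the middle of the wire for $f_3$ and $f_4$, and away from the core for all others. Destination cells will only ever be entered by their owners in this direction, so entering such a cell is the same as arriving.[^1]

[^1]: In [3], Eq. (1) is imposed only for the edges $(v_i,v_j)$ with $i<j$ that are not destinations. Our destination zones form a forest, since every cycle of the network contains a whole wire. The vertices can therefore be numbered so that every destination edge runs from a higher to a lower index. With this numbering, the MIP of [3] imposes Eq. (1) on every zone.

## 4 The primal and the dual value of the constructed instance

### 4.1 Legal states and the rotations between them

A *state* specifies which rings and branches are open, and a value in $\{0,1\}$ for each closed latch. It is *legal* if

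1. the upper party of a fork is open whenever its lower party is;
2. no two arbiters of a pair are both open;
3. $N_{j,v}$ is open only if $M_j$ is closed with value $v$.

A *legal change* opens or closes one ring and leads from a legal state to a legal state. A latch may take either value when it closes.

A *resting configuration* of a legal state has the hole on the root. The private wires of closed rings and branches are available only in the opening direction. Those of open ones are available only in the opposite direction, except that the exit wire is available both ways once $F$ is open. The elements are as in Table 1, with the following modifications.

- **Fork.** If only the upper party is open, the shared wire is available from $Q$, and the bound agent is in its stack there. If both parties are open, the shared wire is again available from $P$, and the bound agent is again the register of $Q$.
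- **Crossing.** If $A$ is open, the register is the agent barred from the incoming door of $A'$, and symmetrically.
- **Contact.** If both rings are closed, it is active exactly when the latch has the corresponding value. If $M$ is open, the shared wire is available only from $K$, the key is the register of $K$, and the plug is on top of the shared stack. If $N$ is open, the shared wire is available only from $U$, the key and the plug are in the stacks of $N$ and $M$ respectively, and the bound agent of $U$ is its register.
- **Merge.** If the ring is open, the bound agent is in the stack of the open branch.

The identities of the free agents at the junctions will not matter.

A *rotation* leads the hole from the root along a simple path, the *stem*, to a junction, the *pivot*. It then leads the hole once around a simple cycle $Z$ that meets the stem only at the pivot, and back along the stem. By the traversal rule, the stem and the register of the pivot are restored. At the pivot, one agent *hops* from the stack of the first wire of $Z$ to the stack of the last. At every other junction of $Z$, the register is pushed into the incoming wire and replaced from the outgoing wire.

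Call a junction a *stop* of $Z$ if its resting register is barred from the door by which $Z$ enters it. Only the pivot can be a stop. Hence **the cycle of a rotation has at most one stop.**

**Lemma 4.1.** *From a resting configuration with $F$ closed, every legal change can be performed by one rotation.*

*Proof:* Let $Z$ be the ring concerned, in the opening or the closing direction. For an OR ring, use the relevant branch. Legality of the two states makes all wires of $Z$ available.

If the ring has a valve, use it as the pivot and reach it through the hub. The hopping agent is free. For a latch, both readers are closed, so either junction $K$ can be reached through the valve of its reader. Use the junction $K$ of the active contact for opening, and that of the desired value for closing. The hopping agent is then the plug, which is barred from neither door of $Z$.

The list above shows that $Z$ has no stop other than possibly the pivot, and the traversal rule produces the listed positions. In particular, opening a latch leaves the key in the register and the plug on the shared stack at both contacts. Closing it makes the pivot's contact active and the other inactive. □

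The converse is the main step. The hole can turn from one ring into another, and we must show that it can never complete a cycle in this way.

**Lemma 4.2.** *From a resting configuration with $F$ closed, every rotation performs a legal change and ends in a resting configuration of the new state.*

*Proof:* The cycle $Z$ contains no hub or tail wire, since these lie on no cycle of available wires.

Call each arbiter pair a *unit*, and also each ring that is not an arbiter. The cycle passes between units only at forks and contacts. It *ascends* at a fork if it arrives on a private wire of the lower party and leaves on one of the upper party. It ascends at a contact if it passes in this way from the latch to the reader. The opposite passages are *descents*. The *balance* of a fork or contact is its number of ascents minus its number of descents. Ascents follow an acyclic order on the units: from the latches and $F$, through the circuit from outputs to inputs, to the readers and the arbiters.

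*Step 1: Every fork has nonnegative balance, and the forks of a lock have balance zero.*

Consider a descent into a buffer. If the buffer is closed, $Z$ next enters its valve, which is a stop. If it is open, so is the upper party, and $Z$ has entered $Q$ by the door of that party, so $Q$ is a stop. Consequently, $Z$ cannot descend at both the middle and the top fork of a link.

The three forks of a link have equal balances, since $Z$ enters and leaves each buffer equally often. This common balance is therefore nonnegative. An arbiter pair is entered and left only through its two locks, so their balances sum to zero, and both vanish.

*Step 2: If the arbiter of a lock $X\to A$ is closed, then $Z$ uses neither private wire of $X$ at the bottom fork.*

Here $X$ and both buffers are closed. At each of the three forks, $P$ can be entered only from the upper party, and $Q$ can be left only toward the upper party.

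If $Z$ leaves the bottom fork on the wire of $X$, then tracing it backward leads through the valves of both buffers. These are two stops. If $Z$ arrives on the wire of $X$, it is forced through the three junctions $Q$ in succession, and ascends at all three forks. As the balances are zero, it also descends at the middle and top forks, contrary to Step 1.

*Step 3: All balances are zero, and $Z$ neither ascends nor descends at a contact.*

At a contact $(M,N)$, one of the two associated arbiters is closed.

- If it is the arbiter of $N$, then $N$ is closed. Its wire into the contact comes from its valve, which $Z$ can reach only from the bottom fork of its lock.
- If it is the arbiter of $M$, then $M$ is closed. Its wire out of the contact leads directly to the bottom fork of that lock.

In either case, Step 2 excludes a descent. All balances are now nonnegative. They form a circulation on an acyclic digraph, so they all vanish. This also excludes ascents at contacts.

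*Step 4: $Z$ is a single ring.*

By Step 3, at each fork or contact, $Z$ arrives on a private wire of a party exactly when it also leaves on one. Therefore, if $Z$ uses a private wire of a unit, it uses all private wires of one complete round of a ring in that unit. For an OR ring, Step 2 excludes at least one branch, and it excludes the closed branch if the ring is open. For an arbiter pair, only one ring can be used, since $Z$ visits the crossing only once.

Each closed ring used in this way contains a stop of its own. For a ring with a valve, the valve is that stop. For a latch, Step 2 shows that the arbiters of both its locks are open. Its readers are then closed, and $K$ is a stop at its active contact.

Suppose that $Z$ both ascends and descends at some fork. Since $Z$ is simple, one of these passages uses only $P$ and the other only $Q$. There are three cases.

- Both parties are closed. Then their two rings give two stops.
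- Only the upper party is open. Then $Q$ can be left only by the shared wire, so no passage uses $Q$ alone.
- Both parties are open. Then $Z$ enters $Q$ from the upper party, so $Q$ is a stop and must be the pivot. The stem can enter $Q$ only by the shared wire, from $P$. But $P$ lies on $Z$.

Each case is impossible. Thus $Z$ is one ring, together with its shared wires.

*Step 5: The change is legal, and the pivot is as in Lemma 4.1.*

Suppose first that the ring is closed. Availability of its shared wires means that the upper party is open at every fork of $Z$ where the ring is the lower party. The pivot must be the stop found in Step 4. An arbiter with an open partner would have a second stop at the crossing. For a reader, the locks force the latch to be closed, and an inactive contact would give a second stop at $K$. So the opening is legal.

Suppose next that the ring is open. Availability now means that the lower party is closed at every fork where the ring is the upper party. So the closing is legal. The following junctions cannot be the pivot.

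- A junction $P$, a split, $U$ on a latch, or $K$ on a reader. It has no available incoming wire outside $Z$.
- A junction $Q$ where the ring is the lower party, a crossing, or $U$ on a reader. Its register is barred from the door of the only other incoming wire.
- A junction $Q$ where the ring is the upper party, or a merge. The hopping agent would be its bound agent, which is barred from the door of the last wire of $Z$.

This leaves the valve or, for a latch, a junction $K$. □

### 4.2 A lower bound on the makespan

**Proposition 4.3.** *If the constructed instance is feasible, then $\ell\le w^*$. In particular, $\ell$ is finite.*

*Proof:* Follow a feasible schedule for as long as no agent has arrived and $F$ has not been opened. We claim that throughout this period

1. the ramp and the garage are empty, and only the porter ever occupies the lodge;
2. whenever the hole is on a junction, the configuration results from a resting configuration by leading the hole along a simple path from the root.

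While the first claim holds, the hole is the only cell that can be entered without an arrival. By (R2) and (R3), each step contains at most one change of cell, and this is a hole move.

For the second claim, consider the next completed traversal of a wire. It extends the path, retraces its last wire, or closes a cycle. In the last case, returning along the stem would complete a rotation. By Lemma 4.2, the present configuration therefore results from a new resting configuration by leading the hole along that stem.

The second claim in turn shows that the hole can enter the exit wire from its valve only when that wire is in its initial position. From the other end, the hole either retraces that traversal or is halted by $f_4$. So whenever the hole is on one of $c_5,c_6$, the sentry is on the other. If the porter steps into the hole, the only possible hole move returns it to the lodge. This preserves the first claim.

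Suppose that this period ends with an arrival. The arriving agent is bound. If its destination is the lodge or the ramp, it separates the free agents from the garage forever. Otherwise its destination is a core cell $c$. Just before the arrival, the hostage of $c$ is in its bay, or is on $c$ with the hole in the bay. By (R2) and (R3), it is in the bay after the arrival, and by (R4) it can never leave. Both outcomes contradict feasibility.

The schedule therefore opens $F$ through a sequence of legal changes. Give $b_j$ the value of $M_j$, or its last value while it is open. In a legal state, every open reader and gate is true, by induction through the circuit. An open latch has an open guard, so every change of a bit is a permitted flip. When $F$ opens, $g_0$ is true. At least $\ell$ flips have taken place by then, each taking at least one step. □

### 4.3 Completing a feasible schedule

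Call a configuration *cleared* if all free agents have arrived and every bound agent is in a bay, as follows.

- A bound agent of a junction is in the bay of that junction, or of one of its doors other than the agent's destination.
- The agents $f_3,f_4$ of a wire are in bays of its cells $c_3,\dots,c_{L-2}$.
- The porter and the sentry are in bays of the exit wire.

**Lemma 4.4.** *From a cleared configuration, $O(n)$ moves of single agents into empty cells bring all agents to their destinations.*

*Proof:* Deliver the porter, and then the sentry. Next treat the junctions, each of which has at most two bound agents. If there are two, and neither is in the bay of the junction, move one there. Deliver the other, and then the one in that bay. Finally, deliver $f_3$ and $f_4$ within each wire. Every trip has bounded length, uses empty cells, and meets the agent's destination only at its end. □

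**Proposition 4.5.** *If $\ell$ is finite, the constructed instance is feasible, and $w^*=O(n^2(\ell+1))$.*

*Proof:* *Performing the flips.* Suppose that all rings are closed and $g_j$ is true. Select $g_j$, all inputs of each selected AND gate, and one true input of each selected OR gate. Open the selected rings and $M_j$, together with the buffers and arbiters that they need, always opening upper parties first. No arbiter pair is needed twice, because $g_j$ uses no literal of $b_j$. Close $M_j$ with its other value, and close the remaining rings in reverse order.

By Lemma 4.1, this takes $O(n)$ rotations of $O(n)$ steps each. After $\ell$ flips, open $F$ in the same way.

*Opening the exit.* Lead the hole from the valve of $F$ into the exit wire a second time, as far as $c_5$. Now $f_3$ is on $c_3$, the sentry is on $c_4$, and the runner is on $c_6$. Move the porter to $c_5$, and send the runner through the lodge to its stall. The cell $c_6$, the lodge and the ramp are now empty.

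*A spanning tree of the core.* In the initial configuration, the hole can reach every junction:

- The valves are reached from the hub.
- A fork whose upper party is a buffer directly follows that buffer's valve.
- Each $U$ directly follows the junction $P$ of such a fork on its latch.
- Each $K$ is reached from its reader's valve if the contact is active, and from $U$ otherwise.
- The crossings, the remaining forks and the splits are reached by following each ring from its valve, or from $U$ for a reader.
- Each merge directly follows a junction $P$.

Every wire is available from some end, so the hole can reach every core cell.

Consider the configuration that would have resulted from moving the runner, rather than the porter, to $c_5$. It has the hole on $c_6$, and it is obtained from the initial configuration by hole moves within the core. Since these are reversible, some walk of the hole from this configuration visits every core cell. Define the *parent* of a core cell $c\ne c_6$ as the cell from which this walk first enters $c$.

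This gives a spanning tree rooted at $c_6$, in which the agent on each cell is not barred from the parent of that cell. The same holds in the actual configuration, because the porter is barred from no core cell.

*Clearing the core.* Send the hostage of $c_6$ to its stall, and process the children of $c_6$ in turn. When a cell $c$ with parent $c'$ is processed, the bay of $c'$ and the tree path from $c'$ to $c_6$ are empty. Proceed as follows.

1. Move the agent on $c$ through $c'$ into the bay of $c'$.
2. Send the hostage of $c$ along the tree to its stall.
3. Process the children of $c$ in turn.
4. Bring the agent of the first step back, into the bay of $c$.

No bound agent meets its destination in this procedure. At its end the core is empty, and each agent that was on a core cell is in that cell's bay. Send the free ones to their stalls. This takes $O(n^2)$ moves in all and leaves a cleared configuration, to which Lemma 4.4 applies. □

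### 4.4 An upper bound on the dual value

A *round* exchanges the contents of some disjoint pairs of adjacent cells. Exchanging two agents is not allowed by the traffic rules, but we show that the relaxation cannot detect it. We use the theorem of Alon, Chung and Graham [1] that every permutation of the vertices of a connected graph with at most $n$ vertices can be realized in at most $3n$ rounds.

**Proposition 4.6.** *There is an absolute constant $C$ such that every feasible constructed instance satisfies $\theta^*(T)\le Cn$ for all $T\ge w^*$.*

*Proof:* We first deliver all agents in $R=O(n)$ rounds, with no agent meeting its destination before its last move.

Exchange every core cell with its bay. In three more rounds, take the porter through $c_6$ and $c_7$ into the bay that holds the runner. All bound agents are now in bays. Deleting those bays and the stalls from $H$ leaves a connected graph that holds only free agents. By [1], at most $3n$ rounds in this graph bring each free agent next to its stall, and one more round delivers them. The configuration is then cleared, and Lemma 4.4 supplies the remaining rounds.

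Next we turn these rounds into two families of routes, $x^1$ and $x^2$. In the first step, all agents wait in $x^1$ and reverse in $x^2$. Each round then takes three steps. At its start, an agent that has not arrived is in the same zone in both families, with opposite orientations. If the round moves it by the transition $e\to e'$, it acts as follows.

1. It reverses in both families if necessary, so as to be on $e$ in $x^1$ and on $\bar e$ in $x^2$.
2. It moves to $e'$ in $x^1$, and reverses to $e$ in $x^2$.
3. It moves to $e'$ in $x^2$. In $x^1$ it reverses to $\bar e'$, unless $e'=d_a$, in which case it waits.

The other agents wait. All these routes obey (R1) and (R4) and arrive by time $3R+1$.

Suppose that $T\ge3R+1$, and put $x=(x^1+x^2)/2$ and $w=3R+1$. Each family satisfies Eqs (1) and (3), so $(x,w)$ does too. For $t\ge1$ and $e\ne d_a$, the construction gives $x_{a,e,t}\le1/2$. The left side of Eq. (2) is then at most $1/2+1/2+1$. For $t=0$, its second term vanishes if $e'$ is outside the starting zone of $a$, and its third term vanishes otherwise. Thus $(x,w)$ satisfies all the relaxed constraints.

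For any nonnegative multipliers, the dual function is at most the average of the Lagrangian at $(x^1,w)$ and $(x^2,w)$. This average is the Lagrangian at $(x,w)$, which is at most $w$. Hence $\theta^*(T)\le3R+1$. If instead $T<3R+1$, weak duality gives $\theta^*(T)\le w^*\le T<3R+1$. □

### 4.5 Implications for feasibility and for other lower bounds

A *bounding scheme* is a polynomial-time computable function $\beta(I,\pi)$ of an instance $I$ and a certificate $\pi$ of polynomial length, such that $\beta(I,\pi)\le w^*(I)$ for every feasible $I$ and every $\pi$. For instance, $\pi$ may list multipliers for a strengthened relaxation. No limit is placed on the time spent finding $\pi$.

We use the following result of Gopalan, Kolaitis, Maneva and Papadimitriou [5]. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether single-bit flips lead from the first to the second through satisfying assignments.

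**Theorem 4.7.** *There is a constant $c>0$ such that the following hold for symmetric instances of maximum degree at most four.*

*(i) Deciding whether a feasible schedule exists, with no prescribed horizon, is PSPACE-complete.*

*(ii) Unless NP = PSPACE, every bounding scheme satisfies $\max_\pi\beta(I,\pi)<2^{-cn}w^*(I)$ on infinitely many feasible instances $I$.*

*Proof:* A schedule can be guessed one step at a time in polynomial space. Membership in PSPACE follows from Savitch's theorem [11].

For hardness, take an instance of the problem of [5]. Delete tautological clauses, and repeatedly substitute the values forced by unit clauses. Every remaining clause involves at least two variables. Start the bits at the first assignment, and let $g_0$ test equality with the second. Let $g_j$ state that every clause containing variable $j$ has a true literal on another variable. At a satisfying assignment, $g_j$ is true exactly when flipping $b_j$ preserves satisfaction. So $\ell<\infty$ exactly when the two assignments are connected, and Propositions 4.3 and 4.5 prove (i).

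For (ii), let this guarded system have size $\sigma_0$. Section 5 exhibits, for every $m$, a guarded system of size $O(m)$ that needs exactly $2^{m-1}$ flips. Adjoin it on separate bits, with $m=4\sigma_0$, and take the OR of the two targets. The resulting traffic instance is always feasible, and $m\le n\le C_0m$ for an absolute constant $C_0$.

If the two assignments are connected, then $\ell\le2^{m/4}$, so $w^*\le2^{m/3}$ for large $m$. If they are not, then $w^*\ge2^{m-1}$.

Put $c=1/(3C_0)$, and suppose that some scheme attains $2^{-cn}w^*$ on all but finitely many feasible instances. For large $m$, the assignments are then disconnected exactly when some certificate gives $\beta>2^{m/3}$. Disconnectedness, which is PSPACE-complete, would belong to NP. □

## 5 Example

We apply the construction to the classical Chinese rings puzzle. All $m$ bits start at zero. The gates $z_0$ and $g_1$ are empty ANDs, the target is $[b_m=1]$, and

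$$z_j=z_{j-1}\wedge[b_j=0]\quad(1\le j\le m-2),\qquad g_j=z_{j-2}\wedge[b_{j-1}=1]\quad(2\le j\le m).$$

This guarded system has size $\Theta(m)$.

Its analysis is the usual one, by the reflected Gray code. Put $r_i=b_i\oplus\dots\oplus b_m$ and $r=\sum_i2^{i-1}r_i$. Flipping $b_j$ complements $r_1,\dots,r_j$. For $j\ge2$, the guard $g_j$ says that $r_1=\dots=r_{j-1}\ne r_j$. The permitted flips are therefore exactly those that change $r$ by $\pm1$. Initially $r=0$, and the target holds exactly when $r\ge2^{m-1}$. Hence $\ell=2^{m-1}$.

**Theorem 5.1.** *For every $m\ge2$, there is a feasible symmetric instance of maximum degree at most four, with $n=\Theta(m)$ zones, such that*

$$w^*\ge2^{m-1}\qquad\text{and}\qquad\theta^*(T)\le Cn\quad\text{for every }T\ge w^*.$$

*In particular, $w^*/\theta^*(T)=2^{\Omega(n)}$.*

*Proof:* Apply Propositions 4.3, 4.5 and 4.6 to the above system. □

An optimal schedule never repeats a configuration, so every feasible symmetric instance has $w^*\le(2n)^n$. Also, $\theta^*(T)\ge1$ whenever $w^*\ge1$, as is seen by placing a unit multiplier on Eq. (3) for an agent that must move. The worst-case ratio $w^*/\theta^*(T)$ on these instances therefore lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

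The example also shows that an admissible horizon, and with it the size of the MIP, can be exponential in the size of the network. Rule (R4) is responsible. The schedule of Proposition 4.5 moves one agent at a time, so by [7] the same instances have makespan $O(n^3)$ once (R4) is dropped.

## 6 Discussion

The complexity of the scheduling problem is addressed in [3, footnote 8], where the results of Reveliotis and Roszkowska [10] are taken to imply that feasibility is NP-complete. Membership in NP does hold when the horizon is given in unary. By Theorem 4.7, it fails for an unrestricted horizon unless NP = PSPACE.

When agents may pass through their destinations, feasibility is decidable in polynomial time on undirected graphs [7], and is NP-complete on directed graphs [9]. Approximation hardness for such models is studied in [12]. Ma [8] recently showed that keeping finished agents on their goals makes the anonymous sum-of-costs problem NP-hard, and gave an instance with integrality gap $7/6$. In that model, an agent may still visit a goal and leave it before settling. Read on the graph $H$, our construction shows that forbidding such visits makes labeled pebble motion PSPACE-complete on undirected graphs of degree at most five.

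PSPACE-completeness is known under other restrictions on motion, for example for sliding blocks [6] and for large agents in the plane [13]. The closest antecedents of our proof are the reductions for Subway Shuffle by De Biasi and Ophelders [4] and by Brunner et al. [2]. From that work we take the idea of one empty cell that travels along a tree of entrances and rotates interlocking cycles.

In Subway Shuffle, colors restrict every token throughout the graph. Here each agent is excluded from just one cell, and each cell excludes at most one agent. This is too little to keep the hole from turning into a neighboring cycle. The valves, buffers and arbiters instead ensure that such a detour cannot be completed. Moreover, the exclusions are not imposed on the schedule, and every agent must eventually enter its excluded cell. The hostages make an early entry fatal, and the exit mechanism makes the final entries possible.

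These results concern the worst case. The constructed instances have a single usable empty zone until the exit opens, so they do not predict the quality of the bound in light traffic.

## 7 Conclusions

For the traffic coordination model of [3], we have shown that the Lagrangian bound can be linear while the optimal makespan is exponential. Unless NP = PSPACE, no efficiently certifiable lower bound avoids an exponential loss. A polynomial guarantee for such a bound must therefore restrict the instances or weaken the rule that agents remain at their destinations.

Our construction leaves three questions open: (i) whether the results persist when all turns at every vertex are permitted, (ii) whether they persist on planar networks, and (iii) whether the worst-case exponent is of order $n$, of order $n\log n$, or in between.
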